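# When Does a Minimum Path Length Help? Optimal Online Path Selection on Trees and Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents arrive at a network one by one, each asking for a small rate on one of her listed paths. Every path has between $m$ and $M$ edges, and value densities lie in $[1,\bar p]$. This work asks on which topologies the lower limit $m$ makes the problem easier. The answer is given by one combinatorial parameter, the blocking number $\kappa\in[1,m]$. Suppose the network is a tree or is large relative to $m$ (diameter at least $5m+2$ suffices). Then the optimal competitive ratio under worst-case capacities is $\Theta(1+\ln(\kappa M\bar p/m))$, and deterministic posted prices attain it. Equivalently, the optimal ratio is logarithmic in that of first-come-first-served. On trees and on large 2-connected networks the ratio is $(1+o(1))\ln\kappa$ when $M\bar p/m$ is fixed. We also determine the order of the ratio for two previously studied request patterns on binary trees with equal capacities, and correct the earlier bound for one of them.

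## 1 Introduction

An operator who admits traffic online must keep capacity in reserve for better requests. When requests are small, exponential edge prices do this with competitive ratio $O(1+\ln(M\bar p))$ on every network [2], [3]. Here $M$ is the maximum path length and $\bar p$ is the maximum value density.

Cao, Yu, Tan and Tsang [1] proposed to study the *minimum* path length $m$ as well. On a line with equal capacities, $M$ can be replaced by $M/m$ in this guarantee [1], [4]. For trees, Cao et al. obtained bounds with a different dependence on $m$, which suggests that the benefit depends on the topology.

Some such dependence is to be expected. A long path may use only a few congested edges and spend the rest of its length elsewhere. It then behaves like a short path, and the restriction to long paths is useless. Whether this can happen depends on how easily a path can enter and leave the congested region. This leads to the question: *on which networks does a minimum path length help, and by how much?*

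### 1.1 Related Work

**Online Routing and Packing.** The general logarithmic guarantee is due to Awerbuch, Azar and Plotkin [2]; see [3] for the primal-dual view. Tröbst and Udwani [5] obtained the sharp ratio $(1+o(1))\ln k$ for fractionally packing unweighted sets of size $k$. For unit calls on trees, randomized ratios logarithmic in the size or the diameter appear in [7], [8]. These results do not tell us the difficulty of a given topology once short paths are excluded. Our lower bounds use the adversary with shrinking sets from this literature [5], [7]. The new step is to embed it in a given network using only long paths.

**Bounded Lengths.** Sun et al. [4] proved a ratio of order $\ln(M\bar p/m)$ for knapsacks with departures, which corresponds to a line with equal capacities. Ekbatani et al. [6] found the leading constant when jobs start on arrival. The closest work is [1], which states upper bounds for lines and for two request patterns on binary trees.

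**Tiered and Bundle Prices.** Dividing a resource into fare classes is classical, as is the adversary with increasing values [9]. Kell and Panigrahi [10] showed that laminar budget constraints are no harder than a single budget in AdWords with small bids. Chawla, Miller and Teng [11] priced paths in layers of a tree, in a Bayesian model. Our mechanism combines these ideas with a new decomposition of the network. The parameter $\kappa$ is analogous to the star number in learning theory [12].

### 1.2 Contributions and Paper Organization

Write $\Delta=M\bar p/m$. All results concern small requests, and each agent specifies the paths she can use.

First, for every tree and every *roomy* network, the optimal ratio under worst-case capacities is $\Theta(1+\ln(\kappa\Delta))$. A network is roomy if deleting any $m$-edge path leaves a $2m$-edge path. Thus the minimum length replaces the factor $m$ in $M\bar p=m\Delta$ by $\kappa$, and no algorithm gains more, up to a constant factor in the ratio.

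Second, on trees and on roomy 2-connected networks, the coefficient of $\ln\kappa$ is exactly one. On the latter, $\kappa$ is essentially the largest number of nodes of degree at least three on an $m$-edge path. The difficulty is therefore measured in junctions rather than hops.

Third, we settle the order of the ratio for both binary-tree patterns of [1] with equal capacities. We also show that the maximum over capacities cannot be dropped once the network has cycles.

Section 2 gives the model, the mechanism, and the upper and lower bounds. Section 3 works out examples, and Section 4 concludes.

## 2 System Description and Results

The network is a finite, connected, simple undirected graph $G$ with edge capacities $C_e\ge C_{\min}>0$. Paths are simple, and an *$m$-path* is a path with exactly $m$ edges. We assume that $G$ contains an $M$-path, since otherwise $M$ can be reduced.

(**Arrival Instance**) Agent $i$ has a value $v_i$, a rate $r_i$, and a set $\mathbb P_i$ of paths between her source and destination. On arrival she is irrevocably rejected or served in full on one path of $\mathbb P_i$, subject to the capacities. The objective is the total value served. The three assumptions follow [1].

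**Assumption 1 (Small Requests).** $r_i\le\epsilon$.

**Assumption 2 (Path Length).** Every $R\in\mathbb P_i$ satisfies $m\le|R|\le M$. Such paths are called *routes*.

**Assumption 3 (Value Density).** $v_i/(r_i|R|)\in[1,\bar p]$ for every $R\in\mathbb P_i$.

An algorithm knows the network, its capacities and these parameters. It is $\alpha$-competitive if $\mathsf{OPT}\le\alpha\,\mathbb E[\mathsf{ALG}]$ on every instance. For given capacities, take the best ratio of a randomized algorithm in the limit $\epsilon\to0$. Let $\mathsf{CR}(G)$ be the supremum of this quantity over all capacities.

**Definition 1.** A set $F$ of edges lying on a common $m$-path is *free* if each $e\in F$ lies on some $m$-path that contains no other edge of $F$. The *blocking number* $\kappa=\kappa(G,m)$ is the largest size of a free set.

**Definition 2.** $G$ is *roomy* if deleting the vertices of any $m$-path leaves a graph that contains a $2m$-path.

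Diameter at least $5m+2$ implies roominess, because an $m$-path meets a shortest path only within a stretch of $m$ edges. So does a path on $(m+2)(2m+1)$ vertices, because deleting $m+1$ vertices leaves at most $m+2$ parts of it.

Throughout, $L=2+\ln(\kappa\Delta)$, $H_k$ is the $k$th harmonic number, and all implied constants are absolute.

### 2.1 Posted-Price Mechanism

A *station* is a rooted subtree $S$ of $G$ with a floor price $a_S\in(0,M\bar p]$. Stations may overlap. Each route is partitioned in advance into *pieces*. Each piece is assigned to a station and must be a path in that station with one end at its root. We require, for some $\theta<1$ and $\Lambda\ge1$,

$$
\sum_{\text{pieces of }R}a_{S(\text{piece})}\le\theta|R|\quad\text{for every route }R, \tag{1}
$$

$$
\sum_{S\ni e}\Big(1+\ln\frac{M\bar p}{a_S}\Big)\le\Lambda\quad\text{for every edge }e. \tag{2}
$$

Fix $\delta\in(0,1]$, and set

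$$
\pi_{S,j}=a_S(1+\delta)^j,\qquad q=\frac{\delta}{(1+\delta)\Lambda}.
$$

Let $n_S$ be the least $j$ with $\pi_{S,j}>M\bar p$. Station $S$ has levels $0,\dots,n_S-1$. An edge $e$ of $S$ is *closed* at level $j$ once the rate booked on it at $(S,j)$ is at least $qC_e/(1+\delta)$.

> **Algorithm 1: Posted Prices on Stations.** When agent $i$ arrives:
>
> 1. A piece assigned to $S$ costs $\pi_{S,j}$ per unit rate, where $j$ is the lowest level at which none of its edges is closed. If there is no such level, $j=n_S$.
> 2. A route costs the sum of the prices of its pieces.
> 3. The agent buys her cheapest route if $v_i$ is at least $r_i$ times its price, and leaves otherwise.
> 4. If she buys, rate $r_i$ is booked along each piece at its level from step 1.

**Theorem 1.** *If (1) and (2) hold and $\epsilon\le\delta^2C_{\min}/(4\Lambda)$, then Algorithm 1 respects the capacities and is $(1+\delta)^2\Lambda/(1-\theta)$-competitive.*

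*Proof.* Nobody buys at level $n_S$, because $v_i/r_i\le M\bar p$. The bound on $\epsilon$ gives $\epsilon\le\delta qC_e/(1+\delta)$, so each level carries at most $qC_e$ on edge $e$. Since $\ln(1+\delta)\ge\delta/(1+\delta)$, we have
$$\delta n_S\le(1+\delta)\big(1+\ln(M\bar p/a_S)\big).$$
Hence $q\sum_{S\ni e}n_S\le1$ by (2), which proves feasibility.

At the end of the instance, let $A_{S,j}$ be the set of edges closed at $(S,j)$ that have no such edge between them and the root. A path from the root contains at most one edge of $A_{S,j}$. It contains one whenever it contains an edge closed at that level. Put

$$
y_e=\sum_{(S,j):\,e\in A_{S,j}}\delta\,\pi_{S,j}.
$$

The total rate of the pieces sold at $(S,j)$ is at least $\frac{q}{1+\delta}\sum_{e\in A_{S,j}}C_e$. Multiplying by $\pi_{S,j}$ and summing gives

$$
\sum_eC_ey_e\le(1+\delta)^2\Lambda\cdot\mathsf{REV},
$$

where $\mathsf{REV}$ is the total payment.

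A piece with final price $\pi_{S,j}=a_S+\sum_{l<j}\delta\pi_{S,l}$ meets $A_{S,l}$ for every $l<j$. By (1), the final price of a route $R$ is therefore at most $\theta|R|+\sum_{e\in R}y_e$.

Let $\mu_i\ge0$ be the utility of agent $i$. Prices never fall, and $r_i|R|\le v_i$, so

$$
\mu_i\ge(1-\theta)v_i-r_i\sum_{e\in R}y_e\qquad\text{for every }R\in\mathbb P_i.
$$

Summing over an optimal allocation yields

$$
(1-\theta)\mathsf{OPT}\le\sum_i\mu_i+\sum_eC_ey_e\le(1+\delta)^2\Lambda\cdot\mathsf{ALG},
$$

because $\mathsf{ALG}=\sum_i\mu_i+\mathsf{REV}$. ∎

### 2.2 The Network Around a Path

We will repeatedly use the following fact.

**(H)** *In a connected graph containing an $\ell$-path, every vertex starts a path with at least $\ell/2$ edges.* To see this, take a shortest path to the $\ell$-path and follow its longer side.

Fix an $m$-path $P$. An *ear* is a path between two distinct vertices of $P$ with no edge and no inner vertex on $P$. A vertex of $P$ is a *loop vertex* if it is an end of an ear. Let $\eta(P)$ be the number of loop vertices. On a tree, $\eta(P)=0$.

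If $u\in P$ is not a loop vertex, its component in $G-E(P)$ contains no other vertex of $P$. Call this component the *pocket* of $u$. An $m$-path is *local* if all its vertices lie in pockets. Its *shadow* is the set of vertices of $P$ whose pockets it meets. These vertices are consecutive on $P$, since only edges of $P$ leave a pocket. Let $\tau(P)$ be the largest number of local paths with pairwise disjoint shadows.

**Lemma 1.** *If $\tau=\tau(P)\ge2$, there are edges $F=\{e_1,\dots,e_{\tau-1}\}$ of $P$ and $m$-paths $R_{ij}$, $1\le i<j\le\tau$, such that $R_{ij}\cap F=\{e_i,\dots,e_{j-1}\}$. Moreover, $R_{ij}$ and $R_{i'j'}$ are disjoint when $j<i'$.*

*Proof.* Order the $\tau$ shadows along $P$, and let the $i$th run from $a_i$ to $b_i$. Choose $e_i$ between $b_i$ and $a_{i+1}$. Let $U_i$ consist of $P[a_i,b_i]$ and the pockets of its vertices. The graphs $U_i$ are connected and pairwise disjoint, and each contains an $m$-path.

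By (H), $P[b_i,a_j]$ can be extended by at least $m/2$ edges inside $U_i$ and by at least $m/2$ edges inside $U_j$. Trim these extensions until exactly $m$ edges remain. The result is $R_{ij}$. ∎

**Lemma 2.** *Let $G$ be a tree or roomy. Every $m$-path $P$ satisfies $\tau(P)\le\kappa+1$ and $\eta(P)\le2\kappa$. Some $m$-path $P$ satisfies $\kappa\le2\tau(P)+2\eta(P)+2$.*

*Proof.* The paths $R_{i,i+1}$ show that the set $F$ in Lemma 1 is free. This gives the first bound.

For the second, we may assume that $G$ is roomy. Let $T$ be a $2m$-path disjoint from $P$, and write $\eta=\eta(P)$. Every component of $G-E(P)$ meets $P$, so there are at most $m+1-\eta/2$ components. Choose a spanning tree of each, one of them containing $T$. Complete them to a spanning tree $T^*$ of $G$ using edges of $P$. The set $F$ of unused edges of $P$ has size at least $\eta/2$.

For $e\in F$, take a shortest path in $T^*$ from $T$ to an end of $e$. Add $e$ at one end and the longer side of $T$ at the other. This path has more than $m$ edges, ends with $e$, and avoids $F\setminus\{e\}$. Trimming it shows that $F$ is free.

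For the last claim, let $F\subseteq E(P)$ be free with $|F|=\kappa$. Cutting $P$ at its loop vertices gives at most $\eta(P)+1$ subpaths. Suppose that one of them contains the edges $e_1,\dots,e_k$ of $F$, in this order. For $1<i<k$, some $m$-path contains $e_i$ and avoids $e_{i-1}$ and $e_{i+1}$. It is confined to the pockets of the vertices between those two edges, so it is local. The even indices give at least $(k-2)/2$ disjoint shadows, all consisting of inner vertices of the subpath. Summing over the subpaths gives $\tau(P)\ge\kappa/2-\eta(P)-1$. ∎

### 2.3 Main Results I: Guarantees for Arbitrary Capacities

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $G$ be a tree or roomy, with any capacities. With suitable stations and $\delta$, the competitive ratio of Algorithm 1 is at most*

- *(a) $O(L)$, if $\epsilon\le cC_{\min}/L$;*
- *(b) $2\ln(\kappa\Delta)+O(\ln L)$, if $\epsilon\le cC_{\min}/L^3$;*
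- *(c) $\ln\kappa+3\ln\Delta+O(\ln L)$, if $\epsilon\le cC_{\min}/L^3$ and $G$ is a tree or 2-connected.*

The stations come from the following decomposition, which holds for every connected network.

**Lemma 3.** *The edges of $G$ can be partitioned into subtrees, called cells, each with one or two distinguished vertices, called gates, so that the following hold. Here a piece is a maximal subpath lying in one cell.*

1. *Every piece of a route has a gate of its cell as an end.*
2. *Every $m$-path $P$ has at most $12\eta(P)+2\tau(P)+4$ pieces.*
3. *If $G$ is a tree or 2-connected, every piece of a route other than the first and last joins the two gates of its cell.*

*Proof.* (**Zones**) In each 2-connected block of $G$, mark the vertices that have degree at least three in that block. If the block is a cycle, mark any two of its vertices instead. The marked vertices divide the block into paths with distinct ends, called *threads*. A *zone* is either a thread or a component of the subgraph formed by the cut edges of $G$. Zones are trees, and they partition $E(G)$. A *segment* of a path is a maximal subpath lying in one zone.

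A path has at most one segment in a cut-edge zone. If a segment in a thread avoids both ends of the thread, it is also the path's only segment there, because the edges of a path in any block are consecutive.

(**Gates**) Root each zone $Y$, at an end if it is a thread. Start with the set $X$ consisting of the root and, for a thread, the other end. Now apply the standard greedy piercing procedure. While some segment of an $m$-path in $Y$ has no vertex in $X$, choose such a segment whose top vertex $x$ is deepest, and add $x$ to $X$. Record the segment as $J_x$ and its $m$-path as $Q_x$. By the preceding paragraph, $J_x$ contains all edges of $Q_x$ in $Y$. Let $X_1$ be the set of vertices added.

The recorded segments are vertex-disjoint. Indeed, the top of a later segment is no deeper than $x$, so if it met $J_x$ it would contain $x$.

Finally, add to $X$ every vertex that has two child subtrees meeting $X_1$. Cut $Y$ at all vertices of $X$. The resulting subtrees are the cells, and their vertices in $X$ are the gates. Every gate is a leaf of its cell, and the top vertex of a cell is a gate. There is at most one other gate. This is clear in a thread. In a cut-edge zone, the lowest common ancestor of two other gates would be a non-leaf vertex of the cell belonging to $X$.

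Every segment of a route contains a segment of an $m$-path, and hence a vertex of $X$. This proves claim 1. For claim 3, a tree has only one zone, and in a 2-connected graph a path changes zone only at ends of threads.

(**Counting Segments**) Fix an $m$-path $P$. We use the following description of loop vertices.

**(B)** *A vertex $u\in P$ is a loop vertex if and only if some block contains both an edge of $P$ at $u$ and an edge at $u$ outside $P$.*

For one direction, an ear closes a cycle with a subpath of $P$. For the other, the block remains connected after $u$ is deleted, so the outside edge extends to an ear.

Suppose $P$ changes zone at $u$. At least one of its two edges at $u$ lies in a 2-connected block. By (B), either $u$ is a loop vertex, or $u$ is one of the two marked vertices of a cycle block used by $P$. The start of the subpath of $P$ in such a block is a loop vertex by (B), and different blocks have different starts. Thus there are at most $3\eta(P)$ changes, and $P$ has $s\le3\eta(P)+1$ segments.

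(**Counting Gates**) Let $I$ be a segment of $P$ in a zone $Y$. By (B), every inner vertex of $I$ has a pocket. Consider the inner vertices $u$ of $I$ that lie in $X$. They are of two kinds.

*First kind: $u\in X_1$.* Since the segments $J_u$ are disjoint, at most two of them contain an end of $I$. For each of the others, $J_u\cap I$ is a subpath on inner vertices of $I$. The path $Q_u$ passes through $u$. To leave the pockets of $J_u\cap I$, it would need an edge of $I$ outside $J_u$, and it has no such edge. So $Q_u$ is local with shadow $V(J_u\cap I)$, and these shadows are disjoint.

*Second kind: $u\notin X_1$.* Discard the top vertex of $I$. Any other such $u$ has two child subtrees meeting $X_1$, so $Y$ is a cut-edge zone. Only one child of $u$ lies on $I$. Hence some $x\in X_1$ lies in the subtree of a child $u'$ off $I$. Neither $P$ nor $Q_x$ uses the cut edge $uu'$, and they lie on opposite sides of it. So $Q_x$ is local with shadow $\{u\}$.

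Different segments have different inner vertices. Apart from three exceptions per segment, each kind therefore has at most $\tau(P)$ members along all of $P$. The number of pieces is at most $s+3s+2\tau(P)$, which proves claim 2. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, an $m$-path has at most $26\kappa+6\le32\kappa$ pieces. A route $R$ is covered by at most $2|R|/m$ of its $m$-subpaths, so it has at most $64\kappa|R|/m$ pieces.

For each cell and each of its gates, create a station consisting of the cell rooted at that gate, with floor price $\theta m/(64\kappa)$. Lemma 3 lets us assign every piece to one of these stations. Then (1) holds, and (2) holds with
$$\Lambda=2\big(1+\ln(64\kappa\Delta/\theta)\big).$$
Theorem 1 gives (a) with $\delta=1$ and $\theta=1/2$. It gives (b) with $\delta=\theta=1/L$.

For (c), use these stations only for the first and last piece of a route, and set their floor price to $\theta m/4$. Give each two-gate cell a third station, namely the path between its gates rooted at either one, with floor price $\theta m/(128\kappa)$. Assign all other pieces to these stations. Again (1) holds, and (2) holds with

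$$
\Lambda=3+\ln\frac{128\kappa\Delta}{\theta}+2\ln\frac{4\Delta}{\theta}.
$$

Take $\delta=\theta=1/L$. ∎

**Remark 1.** The cells depend only on $G$ and $m$, and not on the capacities. Constructing them involves searching for $m$-paths. We make no claim about the running time of this step on general graphs.

### 2.4 Main Results II: Matching Lower Bounds

**Theorem 3.** *For every $\epsilon>0$, every randomized algorithm has competitive ratio at least*

- *(a) $\ln\Delta$, on any $G$ with equal capacities;*
- *(b) $\ln\kappa-O(1)$, on any tree with equal capacities;*
- *(c) $\ln\kappa-O(\ln L)$, on any roomy $G$ with suitable capacities.*

*Proof.* A *batch* on a route is a sequence of identical small requests, of total rate one, that list only this route. Equal capacities are normalized to one. Let $\alpha$ be the competitive ratio.

(**Increasing Values**) Offer density-one batches on the initial subpaths of an $M$-path, with lengths $m,m+1,\dots,M$. Then offer batches on the whole path, with densities rising to $\bar p$ in small geometric steps. Let $w_1<\dots<w_n$ be the values per unit rate, and let $x_j$ be the expected rate accepted from batch $j$.

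The first edge gives $\sum_jx_j\le1$. Stopping after batch $j$ gives $\alpha\sum_{i\le j}w_ix_i\ge w_j$. Multiply this by $1/w_j-1/w_{j+1}$, where $1/w_{n+1}=0$, and sum over $j$:

$$
\alpha\ge1+\sum_{j<n}\Big(1-\frac{w_j}{w_{j+1}}\Big).
$$

As the steps shrink, the right side tends to $1+H_M-H_m+\ln\bar p\ge\ln\Delta$. This proves (a). The other parts use the next lemma.

**Lemma 4.** *Let $F$ be a set of $k$ edges of capacity one. For each $t=1,\dots,k$, suppose there are $N_t$ routes that each contain at least $t$ edges of $F$ and can simultaneously carry rate one. If the lengths of all these routes are within a factor $\rho$ of each other, then $\alpha\ge\sum_tN_t/(\rho k)$.*

*Proof.* For $t=k,k-1,\dots,1$, offer density-one batches on the $t$th family. Let $x_t$ be the expected total rate accepted from it. The capacities of $F$ give $\sum_ttx_t\le k$. Stopping after family $t$ gives $\alpha\rho\sum_{s\ge t}x_s\ge N_t$. Sum over $t$. ∎

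(**Many Local Paths**) Let $\tau=\tau(P)\ge2$. For each $t\le\tau-1$, Lemma 1 gives $\lfloor\tau/(t+1)\rfloor\ge\frac{\tau+1}{t+1}-1$ disjoint $m$-paths, each containing $t$ edges of $F$. With equal capacities, Lemma 4 yields

$$
\alpha\ge H_\tau-2\ge\ln\tau-2. \tag{3}
$$

On a tree, Lemma 2 provides a path with $\tau\ge\kappa/2-1$. This proves (b).

(**Many Loop Vertices**) Let $G$ be roomy and let $\eta=\eta(P)\ge3$. We construct capacities for which

$$
\alpha\ge\ln\eta-2\ln\ln\eta-O(1). \tag{4}
$$

Together with (3) and Lemma 2, this proves (c).

*Step 1: selecting ears.* Take a $2m$-path $T$ disjoint from $P$, and a shortest path from $T$ to $P$, ending at $z$. Orient $P$ so that $\nu\ge(\eta-1)/2$ loop vertices lie to the right of $z$. Call them $u_1,\dots,u_\nu$, in order. Fix an ear from each $u_i$. If its other end is to the right of $z$, that end is some $u_{f(i)}$. Otherwise put $f(i)=0$.

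By the pigeonhole principle, there are a power of two $d$ and a set $A$ of at least $\nu/(6(1+\log_2\nu))$ indices such that:

- $d\le|f(i)-i|<2d$ for all $i\in A$;
- $f(i)-i$ has the same sign for all $i\in A$;
- $\lceil i/d\rceil$ has the same residue modulo three for all $i\in A$.

Group the vertices $u_i$, $i\in A$, by the value of $\lceil i/d\rceil$. The numbers $\lceil f(i)/d\rceil$ and $\lceil i/d\rceil$ differ by one or two. So each selected ear lands strictly beyond its own group, and strictly before the next group in that direction if there is one.

Sort the group sizes as $g_1\ge g_2\ge\cdots$. Some $n$ satisfies $ng_n\ge|A|/H_{|A|}$, since otherwise the sizes would sum to less than $|A|$. Keep $n$ groups with exactly $g=g_n$ vertices each, and number them from left to right. The landing property is preserved, and $ng=\Omega(\eta/\ln^2\eta)$.

*Step 2: bypassing the groups.* At each kept vertex, take the edge of $P$ on the side toward which the ears point. Let $F$ be the set of these $ng$ edges. Among the components of $P-F$, let $\Gamma_0$ be the leftmost, which contains $z$. Let $\Gamma_j$ be the component following the last $F$-edge of group $j$.

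Write group $j$ as $w_1,\dots,w_g$, from left to right.

- If the ears point right, all ears of the group land in $\Gamma_j$, and $w_1\in\Gamma_{j-1}$.
- If the ears point left, all ears of the group land in $\Gamma_{j-1}$, and $w_g\in\Gamma_j$.

In both cases one ear joins $\Gamma_{j-1}$ to $\Gamma_j$. Let $K_j$ be the union of $T$, its connection to $z$, the paths $\Gamma_0,\dots,\Gamma_j$, and the $j$ ears joining them. Then $K_j$ is connected, contains no edge of $F$, and meets $P$ exactly in $\Gamma_0\cup\dots\cup\Gamma_j$.

*Step 3: building routes.* Consider two types of subpaths $I$ of $P$, each with an associated graph $K$.

- Type 1: $I$ runs from the right end of $\Gamma_{j-1}$ to the left end of $\Gamma_{j'}$, where $j'\ge j$. It contains $(j'-j+1)g$ edges of $F$. Put $K=K_{j-1}$.
- Type 2: $I=P[w_a,w_b]$ within group $j$, where $a<b$. It contains $b-a$ edges of $F$. Let $K$ be the ear of $w_a$ together with $K_j$ if the ears point right, or with $K_{j-1}$ if they point left.

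In each case $K$ is connected, contains $T$, avoids $F$, and meets $I$ only in the left end of $I$. By (H), we can extend $I$ inside $K$ to an $m$-path whose edges in $F$ are exactly those of $I$.

*Step 4: counting.* Give capacity one to the edges of $F$ and capacity $ng$ to all other edges. Routes that use disjoint nonempty subsets of $F$ can then simultaneously carry rate one. For $t<g$, type 2 gives $N_t=n\lfloor(g-1)/t\rfloor$. For $g\le t\le ng$, type 1 gives $N_t=\lfloor n/\lceil t/g\rceil\rfloor$. Using $\lfloor a/b\rfloor\ge(a+1)/b-1$ for positive integers, we get

$$
\sum_tN_t\ge ng(H_g-1)+ng(H_n-2)\ge ng\big(\ln(ng)-3\big).
$$

Lemma 4 now gives (4). ∎

Theorems 2 and 3 together give the characterization.

**Corollary 1.** *If $G$ is a tree or roomy, then*

$$
\mathsf{CR}(G)=\Theta\Big(1+\ln\frac{\kappa M\bar p}{m}\Big).
$$

*On trees and on roomy 2-connected networks, $\mathsf{CR}(G)=(1+o(1))\ln\kappa$ whenever $\kappa\to\infty$ and $\ln\Delta=o(\ln\kappa)$. On trees, both statements also hold for equal capacities.*

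First-come-first-served (FCFS) accepts an agent whenever one of her routes fits. Let $\mathsf{GR}(G)$ be its ratio, again in the limit $\epsilon\to0$ and with the supremum over capacities.

**Corollary 2.** *If $G$ is a tree or roomy, then $\mathsf{CR}(G)=\Theta(1+\ln\mathsf{GR}(G))$.*

*Proof.* It suffices to show that $\max\{\kappa,\Delta\}\le\mathsf{GR}(G)\le1+2\kappa\Delta$.

Give capacity one to a largest free set and capacity $\kappa$ to all other edges. A density-one batch on an $m$-path containing the set blocks $\kappa$ equally valuable batches that fit together. With unit capacities, a density-one batch on the first $m$ edges of an $M$-path blocks a batch worth $\Delta$ times as much. This proves the lower bound.

For the upper bound, call an edge *tight* if its final load exceeds $C_e-\epsilon$. Choose a minimal set $F$ of tight edges that meets every $m$-path containing a tight edge. By minimality, the edges of $F$ on any $m$-path form a free set. A route $R$ therefore contains at most $2\kappa|R|/m$ edges of $F$, and
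$$\sum_{e\in F}(C_e-\epsilon)\le(2\kappa/m)\,\mathsf{ALG}.$$
Every route of a rejected agent meets $F$, so $\mathsf{OPT}\le\mathsf{ALG}+M\bar p\sum_{e\in F}C_e$. Let $\epsilon\to0$. ∎

## 3 Examples

### 3.1 Impacts of Topology

(**2-Connected Networks**) Let $G$ be roomy and 2-connected. Let $b$ be the largest number of vertices of degree at least three on an $m$-path. By (B), the loop vertices of $P$ are its ends and its vertices of degree at least three. Every pocket is a single inner vertex of $P$, so $\tau(P)=0$. Lemma 2 gives $\kappa=\Theta(1+b)$. For fixed $\Delta$, the optimal ratio is thus $(1+o(1))\ln b$, however long the paths are.

(**Combs**) Take a line with at least $m$ edges, called the spine, and attach a path of $h$ edges to each of its vertices. Put $D=\max\{1,m-2h\}$. We claim that $\kappa=\Theta(m/D)$.

Any $D$ consecutive spine edges, together with the teeth at both ends, contain an $m$-path. So an $m$-path $P$ on the spine has $\tau(P)\ge\lfloor(m+1)/(D+1)\rfloor$. Conversely, if $D>1$, every $m$-path uses at least $D$ consecutive spine edges. Every shadow on a path $P$ then contains an end of the spine part of $P$ or has more than $D$ vertices. Hence $\tau(P)\le2+m/D$. Lemma 2 and $1\le\kappa\le m$ prove the claim.

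For fixed $\Delta$, teeth of length at most $0.49m$ therefore leave the ratio bounded under all capacities. Teeth of length at least $m/2$ raise it to $(1+o(1))\ln m$.

### 3.2 Impacts of the Request Pattern

Cao et al. [1] consider downward routes in a complete binary tree of depth $M$. Routes either start at the root (SR) or end at a leaf (EL).

**Corollary 3.** *With equal capacities and $\epsilon\to0$, the optimal ratio is $\ln\Delta+O(\ln(2+\ln\Delta))$ for SR requests, and $\Theta(1+\ln(\bar p(M-m+1)))$ for EL requests. The upper bounds hold for all capacities.*

*Proof.* Theorem 1 needs pieces only for the routes that can be requested. For SR, use the whole tree as one station with floor price $\theta m$, and take $\delta=\theta=1/(2+\ln\Delta)$. The instance of Theorem 3(a), placed on a root-to-leaf path, gives the lower bound.

For EL, put $D=M-m+1$. The stations are the single edges in the top $M-m$ levels and the subtrees rooted at depth $M-m$. A route of length $\ell$ has $\ell-m+1\le\ell D/M$ pieces. Floor prices $M/(2D)$ thus satisfy (1) with $\theta=1/2$, and (2) with $\Lambda=1+\ln(2\bar pD)$.

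Increasing densities on one route give the lower bound $\ln\bar p$. Next let $F$ be the first $k=\lceil D/2\rceil$ edges of the leftmost branch. Each interval of $F$ extends to an EL route by leaving the branch at its lower end, unless that end is already a leaf. These routes have lengths between $\max\{m,M/2\}$ and $M$, and disjoint intervals give edge-disjoint routes. Lemma 4 with $N_t=\lfloor k/t\rfloor$ and $\rho=2$ gives $\alpha\ge(H_k-1)/2$. ∎

**Remark 2.** The equal-capacity SR bound in [1, Theorem 2] is of order $\Delta$ once $2^{m-1}\ge\Delta$, so Corollary 3 improves it exponentially in that range. The equal-capacity EL bound in [1, Theorem 3] is $O(\Delta)$, since $\ln(1+y)\le y$. It cannot hold as stated: for $M=2m$ and $\bar p=1$ it is a constant, whereas every algorithm has ratio $\Omega(\ln m)$.

### 3.3 Impacts of Capacities

On trees, equal capacities are the hardest case up to a constant factor. This fails on networks with cycles. The logarithmic relation of Corollary 2 can also fail if the capacities are fixed.

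**Theorem 4.** *Let $m=M$, $\bar p=1$ and $\epsilon\le1/2$.*

- *(a) On a sufficiently long ladder, $\mathsf{CR}(G)=(1+o(1))\ln m$, but FCFS is $O(1)$-competitive under unit capacities.*
- *(b) For each integer $\sigma\ge2$, there are an $m$ and a roomy network with unit capacities on which FCFS is $O(\sigma)$-competitive and every algorithm has ratio at least $\sigma/2$.*

*Proof.* After running FCFS, choose a maximal set of tight edges at pairwise distance greater than $m$. If there are $N$ of them, the accepted rate is at least $N/2$. Every route of a rejected agent lies within distance $O(m)$ of a chosen edge. In a ladder, such a neighborhood has $O(m)$ edges, so the routes inside it carry total rate $O(1)$. With Section 3.1, this proves (a).

For (b), take a clique on $n=2^{\sigma+1}$ ordered vertices, and let $m=4n$. Add $\sigma$ disjoint paths of length $6m$, called tails, and join one end of each to every clique vertex. The diameter exceeds $5m+2$. Each route uses at least $m/2$ tail edges, and each neighborhood as above contains $O(\sigma m)$ of them. So FCFS is $O(\sigma)$-competitive.

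The lower bound is the usual random halving argument (cf. [5], [7]). Let $W_0$ be the vertex set of the clique. In round $i=1,\dots,\sigma$, split $W_{i-1}$ into its first and second half. For each half, offer a batch on the $m$-path that visits it in order and then follows tail $i$. Afterwards, let $W_i$ be a uniformly random half.

The routes of the unchosen halves are disjoint, so the optimum serves rate at least $\sigma$. The expected load on the single edge inside $W_\sigma$ is half the expected accepted rate. That rate is therefore at most two. ∎

## 4 Conclusions

For small requests on trees and roomy networks, the benefit of a minimum path length under worst-case capacities is determined by the blocking number. Posted prices on rooted subtrees attain the optimal order. On trees and roomy 2-connected networks they also attain the optimal coefficient of $\ln\kappa$.

Three cases remain open. The characterization does not cover networks that have cycles and are not roomy. It does not give the ratio for each individual capacity assignment. Finally, the lower bounds use agents who list a single path, so networks with cycles may be easier when every agent accepts all routes between her terminals.
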